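# Shortest Paths from Spectral Attention without Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers need some way to bring the structure of a graph into attention. The Eigenformer of Garg (2024) does so by applying one scalar function to the eigenvalues of the normalized Laplacian and a second to the entries of the resulting matrix. Its main theorem says that this mechanism can approximate any polynomial in the normalized adjacency matrix, and any continuous function of shortest-path distance, on all $n$-node graphs at once. The original proof for distances treats four cases and removes collisions by successive perturbations. In this work, we give a one-paragraph proof. The distance between two nodes is the lowest exponent in their walk polynomial, and finitely many polynomials can be told apart by their values at a single point. The argument needs no cases, limits or estimates, and it gives exact equality with two-layer ReLU networks.

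## 1 Introduction

Attention connects every node of a graph to every other, so a Graph Transformer has to be told which nodes are close. A standard test of a design is whether it can express shortest-path distances (SPD). This is easy when each node-pair carries a whole vector of random-walk probabilities, since the distance is the position of the first nonzero entry (Li et al., 2020; Ma et al., 2023).

The *spectrum-aware* attention (SAA) of Garg (2024) has less to work with. Each head reduces a node-pair to one real number before applying a nonlinearity. Proposition 1 of that paper asserts that one number is enough. The difficulty is to find a single spectral filter under which pairs at different distances never receive the same number, even when they lie in different graphs.

**Main contributions:** We find such a filter in one step, by working with walks instead of eigenvector coordinates. Specifically:

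- We prove both parts of Garg's theorem from the spectral theorem and the fact that a nonzero polynomial has finitely many roots.
- We obtain exact equality in place of approximation, with disconnected graphs included.
- As a by-product, we show that one explicit filter, depending only on $n$, can stand in for every other filter.

## 2 Theoretical Motivations

The proof reads the powers of the normalized adjacency matrix in two ways, spectrally and combinatorially. We recall each in turn.

### 2.1 Graph Laplacian and its spectrum

Let $\mathbb{G}_n\subset\{0,1\}^{n\times n}$ be the finite set of adjacency matrices of undirected $n$-node graphs. For $A\in\mathbb{G}_n$ with degree matrix $D$, put

$$A_{norm}=D^{-\frac12}AD^{-\frac12},\qquad L_{norm}=I-A_{norm},$$

where the entry of $D^{-\frac12}$ at an isolated node is taken to be $0$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $L_{norm}$, with eigenvalues $\lambda_1,\dots,\lambda_n$. By the spectral theorem,

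$$A_{norm}^{\ell}[i,j]=\sum_{k=1}^{n}u_k[i]\,u_k[j]\,(1-\lambda_k)^{\ell}\qquad(\ell\ge0).\tag{1}$$

### 2.2 Walks and shortest paths

Expanding the matrix product writes $A_{norm}^{\ell}[i,j]$ as a sum with one positive term for each walk of length $\ell$ from $i$ to $j$. A shortest walk, if one exists, has fewer than $n$ steps. Hence

$$SPD[i,j]=\min\{\,0\le \ell<n:\ A_{norm}^{\ell}[i,j]\neq0\,\},\tag{2}$$

where $\min\emptyset=\infty$ covers nodes in different components.

## 3 Model Expressivity

### 3.1 Attention using the Laplacian spectrum

An SAA head is given by two functions $\phi_1,\phi_2:\mathbb{R}\to\mathbb{R}$. With $\sigma_k[i,j]=u_k[i]\,u_k[j]$, the *filter* $\phi_2$ assigns to each node-pair the *score*

$$S^A_{\phi_2}[i,j]=\sum_{k=1}^{n}\sigma_k[i,j]\,\phi_2(\lambda_k).$$

The attention weights are the softmax over $j$ of $\phi_1(S^A_{\phi_2}[i,j])$. By (1) and linearity,

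$$\phi_2(\lambda)=\sum_{\ell}\theta_\ell(1-\lambda)^\ell\quad\Longrightarrow\quad S^A_{\phi_2}[i,j]=\sum_\ell\theta_\ell A_{norm}^\ell[i,j].\tag{3}$$

The following is Proposition 1 of Garg (2024), with its error $\epsilon$ reduced to zero.

**Proposition 1.** *Fix $n\in\mathbb{N}$. For each of the identities below, there are continuous functions $\phi_1,\phi_2$ for which it holds for every $A\in\mathbb{G}_n$ and every node-pair $(i,j)$:*

1. *$\phi_1\big(S^A_{\phi_2}[i,j]\big)=\sum_{\ell=0}^{m}\theta_\ell A_{norm}^\ell[i,j]$, for any given integer $m$ and real coefficients $\theta_\ell$;*
2. *$\phi_1\big(S^A_{\phi_2}[i,j]\big)=f(SPD[i,j])$, for any given $f:\{0,\dots,n-1,\infty\}\to\mathbb{R}$.*

*Both functions can be taken to be two-layer ReLU MLPs.*

*Proof:* Part (*1.*) is (3) with $\phi_1(x)=x$.

For (*2.*), attach to each graph and node-pair the *walk polynomial*

$$p^A_{ij}(t)=\sum_{\ell=0}^{n-1}A_{norm}^\ell[i,j]\;t^\ell .$$

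By (2), $SPD[i,j]=\operatorname{ord}p^A_{ij}$, where $\operatorname{ord}p$ is the lowest exponent occurring in $p$ and $\operatorname{ord}0=\infty$. As $A$, $i$ and $j$ vary, these polynomials form a finite set $P$. Choose a real number $\tau$ that is not a root of any of the finitely many nonzero differences $p-q$ with $p,q\in P$. The numbers $p(\tau)$, $p\in P$, are then distinct, so linear interpolation gives a continuous $\phi_1$ with

$$\phi_1\big(p(\tau)\big)=f(\operatorname{ord}p)\qquad\text{for all }p\in P.$$

Take $\phi_2(\lambda)=\sum_{\ell=0}^{n-1}\tau^\ell(1-\lambda)^\ell$. By (3),

$$\phi_1\big(S^A_{\phi_2}[i,j]\big)=\phi_1\big(p^A_{ij}(\tau)\big)=f(SPD[i,j]).$$

In both parts, $\phi_1$ and $\phi_2$ are evaluated at only finitely many points. Each can therefore be replaced by its piecewise-linear interpolant at those points, which is a two-layer ReLU MLP. $\square$

Appendix A.1 writes out the interpolant and records the routine variants for other activations and for negative powers.

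**Note:** On the eigenvalues of a given graph, any $\phi_2$ agrees with a polynomial. So (3) also shows that the scores do not depend on the choice of eigenvector signs or bases, which is Garg's Proposition 2.

### 3.2 One filter for every head

The number $\tau$ can be named in advance. The entries of $A_{norm}$ are algebraic numbers, and hence so are the roots of every nonzero difference $p-q$. Any transcendental number, such as $\pi$, therefore works for every $n$ and $f$. Doubling the number of terms gives more.

**Proposition 2.** *Let $\phi^*_2(\lambda)=\sum_{\ell=0}^{2n-1}\pi^\ell(1-\lambda)^\ell$. For any $\phi_1,\phi_2:\mathbb{R}\to\mathbb{R}$, there is a continuous $\phi_1^*$ such that*

$$\phi_1^*\big(S^A_{\phi_2^*}[i,j]\big)=\phi_1\big(S^A_{\phi_2}[i,j]\big)$$

*for every $A\in\mathbb{G}_n$ and every node-pair $(i,j)$.*

*Proof:* Suppose that $(i,j)$ in $A$ and $(i',j')$ in $B$ have the same $\phi_2^*$-score. By (3) and the transcendence of $\pi$, we have $A_{norm}^\ell[i,j]=B_{norm}^\ell[i',j']$ for $0\le\ell<2n$. The two Laplacians have at most $2n$ eigenvalues between them, and on these $\phi_2$ agrees with a polynomial in $1-\lambda$ of degree less than $2n$. By (3) again, the two pairs have the same $\phi_2$-score. The required identity thus defines $\phi_1^*$ consistently on a finite set, and we interpolate. $\square$

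**Limitations:** Like the original theorem, these are existence statements for a fixed $n$ in exact arithmetic. The interpolating networks may be very wide, and distinct scores may be very close together. We make no claim about what training will find.

## 4 Related Work

**The original proof:** Our proof of part (*1.*) is Garg's. The plan for part (*2.*), which is to separate scores with a polynomial filter and then interpolate, also comes from that paper. Garg (2024) compares the vectors $(\sigma_k[i,j])_k$ of two node-pairs. This leads to four cases, according to whether the vectors agree and whether the graphs do. Three of the cases split further and perturb a filter coefficient while preserving the separations already made.

The coefficient to perturb is selected there by an eigenvector index, and this step needs repair. On the path $1,2,3,4$, the eigenvector for $\lambda_1=0$ is $(1,\sqrt2,\sqrt2,1)/\sqrt6$, so $\sigma_1[1,3]\ne\sigma_1[1,4]$. Yet changing $\theta_1$ moves neither score, because neither pair is an edge. In our proof, the single choice of $\tau$ replaces all the cases and perturbations.

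**Distances from walks:** Identity (2) is classical. Li et al. (2020) and Ma et al. (2023, Proposition 3.1) use it for vector-valued encodings, where no reduction to a scalar is needed. Earlier scalar formulas for the distance let a parameter tend to zero, so that shortest walks dominate a resolvent or heat kernel (Chebotarev, 2012; Crane et al., 2013; Keller et al., 2015).

The closest of these results is due to Jing and Meister (2023, Theorem 2). They show that $SPD[i,j]=\lceil\log_\gamma (I-\gamma A)^{-1}[i,j]\rceil$ on a connected graph when $\gamma>0$ is below an explicit threshold. Their argument can be adapted to prove part (*2.*). One bounds the tail of the series from above, bounds the leading coefficient from below (after normalization it is no longer an integer), and chooses $\gamma$ so that the ranges for different distances are disjoint. That route has the merit of ordering the scores by distance. The theorem only needs the scores to be distinct, which is why we can omit all three steps.

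**Generic parameters:** Encoding discrete data injectively in one real number through a generic parameter is a familiar device. It has been used for message-passing networks by Xu et al. (2019), Amir et al. (2023) and Bravo et al. (2024). Flora et al. (2026) prove a related genericity result for $k$-harmonic distances. Proposition 2 is a single-channel counterpart of the known equivalence between spectral and walk encodings (Black et al., 2024).

None of these ingredients is ours. The contribution is the short proof obtained by applying a generic parameter to the walk polynomial, which we have not seen in earlier work.

## 5 Conclusion

The expressivity theorem for spectrum-aware attention follows from evaluating the walk polynomial at one point. At all but finitely many points, the value identifies the polynomial, and the polynomial identifies the distance. This proves the theorem with no approximation error. It also shows that, for fixed $n$, freezing the filter at one explicit polynomial costs no expressive power.

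## References

T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023. arXiv:2306.06529.

M. Black, Z. Wan, G. Mishne, A. Nayyeri and Y. Wang. Comparing graph transformers via positional encodings. *ICML*, 2024. arXiv:2402.14202.

C. Bravo, A. Kozachinskiy and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

P. Chebotarev. The walk distances in graphs. *Discrete Applied Mathematics*, 2012. arXiv:1103.2059.

K. Crane, C. Weischedel and M. Wardetzky. Geodesics in heat. *ACM Transactions on Graphics*, 2013. arXiv:1204.6216.

J. Flora, M. Black, W.-K. Wong and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. *ICML*, 2026. arXiv:2606.13671.

A. Garg. Graph Transformers without positional encodings. arXiv:2401.17791, 2024.

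K. Hornik, M. Stinchcombe and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2(5):359–366, 1989.

Z. Jing and M. Meister. A fast algorithm for All-Pairs-Shortest-Paths suitable for neural networks. arXiv:2308.07403, 2023 (revised 2024).

M. Keller, D. Lenz, F. Münch, M. Schmidt and A. Telcs. Note on short time behavior of semigroups associated to selfadjoint operators. arXiv:1509.01993, 2015.

P. Li, Y. Wang, H. Wang and J. Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020. arXiv:2009.00142.

L. Ma, C. Lin, D. Lim, A. Romero-Soriano, P. K. Dokania, M. Coates, P. H. S. Torr and S.-N. Lim. Graph inductive biases in Transformers without message passing. *ICML*, 2023. arXiv:2305.17589.

K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

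## A Proofs

### A.1 Proposition 1: routine details

**The ReLU interpolant:** Given points $x_1<\dots<x_r$ and values $y_1,\dots,y_r$, set $s_0=0$ and $s_a=(y_{a+1}-y_a)/(x_{a+1}-x_a)$ for $1\le a<r$. The two-layer MLP

$$g(x)=y_1+\sum_{a=1}^{r-1}(s_a-s_{a-1})\,\mathrm{ReLU}(x-x_a)$$

has $g(x_1)=y_1$ and slope $s_a$ on $[x_a,x_{a+1}]$. Hence $g(x_a)=y_a$ for every $a$.

**Other activations:** Consider any class of MLPs that can approximate every continuous function uniformly on compact intervals. By Hornik et al. (1989), one hidden layer suffices for this whenever the activation is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. For such a class, both identities hold to within any $\epsilon>0$.

To see this, take the continuous $\phi_1,\phi_2$ of Proposition 1 and a compact interval $K$ containing all the scores in its interior. Choose an MLP $\psi_1$ within $\epsilon/2$ of $\phi_1$ on $K$, and an MLP $\psi_2$ within $\delta$ of $\phi_2$ at all the eigenvalues. By Cauchy–Schwarz, replacing $\phi_2$ by $\psi_2$ moves each score by at most $\delta\sum_k|u_k[i]u_k[j]|\le\delta$. For small $\delta$, the scores stay in $K$ and their images under $\phi_1$ move by less than $\epsilon/2$. The total error of $(\psi_1,\psi_2)$ is then less than $\epsilon$.

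**Negative $m$:** The original statement allows any $m\in\mathbb{Z}$. For $m<0$ the sum in part (*1.*) is empty under the usual convention. One may instead read it as a sum over $m\le\ell\le0$, on the graphs for which $A_{norm}$ is invertible. Then no $\lambda_k$ equals $1$, so (1) and (3) hold for negative $\ell$ as well. Interpolating $\phi_2$ at the eigenvalues again makes it continuous.
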